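\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Percolation-based detection of objects in noisy images:\\
a short self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Langovoy, Wittich and Davies
that thresholding and a cluster search detect an unknown object in symmetric
nonparametric noise, in linear time and with exponentially small errors.
Earlier proofs quote Kesten's theorem that cluster sizes on the triangular
lattice have exponential tails at every density below $1/2$. We obtain this
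estimate from one counting argument and one induction. The proof needs no
box-crossing estimates, uniqueness of the infinite cluster, differential
inequalities or stochastic domination.
\end{abstract}

\section{Introduction}

Before reconstructing a noisy image, one would like a cheap test of whether it
shows anything. \citet{LWD} analyse the following test: round each pixel to
black or white, and report an object if some black cluster is large. Their main
theorem says that, on the triangular lattice, both error probabilities are
exponentially small, even though the test knows neither the shape of the object
nor the distribution of the noise. The test is elementary, but its analysis has
rested on substantial results of percolation theory. Our purpose is to give an
analysis that is elementary too.

\subsection{Related work}

Cluster tests of this kind are also studied by \citet{LWsquare,LWrobust} and
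\citet{ACG}. The proofs for the triangular lattice in \citet{LWD} and
\citet{LWrobust} quote two results from \citet{Kesten}: the critical
probability is $1/2$, and below it the size of a cluster has an exponential
tail. Almost all of the difficulty lies in these two results.

Both have been simplified over the years. The planar proofs of \citet{BR} and
\citet{Zhang} start from Russo--Seymour--Welsh (RSW) estimates. The first
continues with a sharp threshold theorem, the second with Reimer's inequality
and Russo's formula. \citet{DCT} use a differential inequality to bound the
radius of a subcritical cluster; a bound on its size takes a further argument.

The simplest complete route that we know of has two stages. First, infinite
clusters at density $1/2$ are excluded by Zhang's four-arm argument
\citep[Section~11.3]{Grimmett} together with the uniqueness theorem, as proved
by \citet{BK}. (RSW estimates can be used instead. See \citet{GHZ} for general
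planar graphs.) Second, the theorem of \citet{Van} turns finiteness of clusters
into an exponential tail at any smaller density. It is proved by conditioning
the cluster to avoid a ghost field, bounding pivotal probabilities along an
exploration, and deducing a stochastic domination.

\subsection{Main contributions}

We keep these two stages and replace each by a shorter argument.

In the first stage (Theorem~\ref{thm:finite}) we remove the uniqueness theorem,
and with it ergodicity, trifurcations and the counting of leaves in a forest.
Detection needs only densities $p<1/2$, so besides black and white sites of
density $p$ there is room for grey ones. A grey block with four alternating arms
merges two clusters when it is painted black, and the perimeter of a box limits
the number of such mergers. The construction of the arms is Zhang's, and the
comparison of area with perimeter comes from \citet{BK}. Counting clusters as
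they merge is also a known device; see, for example, \citet{BT} and
\citet[Section~4]{WY}. Our contribution is the direct combination of these
ideas, which we have not seen in the literature. It says nothing about $p=1/2$.

In the second stage (Theorem~\ref{thm:tail}) we remove the ghost field, the
conditioned measure, pivotality and stochastic domination. We prove
\[
  \E_p\,e^{-\lambda|C|}\cdot\E_q\,e^{\lambda|C|}\le 1
\]
for a cluster $C$, densities $q<p<1/2$ and small $\lambda>0$. In substance this
inequality is due to \citet{Van}: its bond version follows from his Lemma~8, and
our choice of $\lambda$ and use of Harris's inequality follow his. The
simplification is that the inequality, stated for any set of starting sites, is
its own induction hypothesis.

The last step, from cluster sizes to detection, uses planar duality as in
\citet{LWD}. No result of percolation theory is assumed. Apart from basic
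probability, including Kolmogorov's zero--one law, we use only the linear
running time of depth-first search and the topological fact that two curves
crossing a square in different directions must meet.

\subsection{Outline}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:perc}
translates it into percolation. The algorithm and the main theorem are stated in
Section~\ref{sec:detect}. Section~\ref{sec:example} shows that the assumption on
the noise cannot be weakened. The proof of the main theorem is in
Section~\ref{sec:proofs}.

\section{Statistical model}\label{sec:model}

The screen is $S_N=\{1,\dots,N\}^2$, and an object is a subset of it with
indicator function $Im$. We observe
\[
  Y_x=Im_x+\sigma\varepsilon_x,\qquad x\in S_N,
\]
where $\sigma>0$ and the $\varepsilon_x$ are independent copies of a symmetric
random variable $\varepsilon$ with distribution function $F$. Both $\sigma$ and
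$F$ are fixed and unknown. \citet{LWD} normalize $\varepsilon$ to have mean $0$
and variance $1$; we do not use moments. The null hypothesis $H_0$ is that the
object is empty. We assume
\[
  \langle\mathbf{A}'\rangle\qquad P(|\sigma\varepsilon|<1/2)>0 .
\]

Assumption $\langle A\rangle$ of \citet{LWD} says that the distribution function
of the noise is not constant on any open interval of length at least $1$.
Applied to the noise $\sigma\varepsilon$ and the interval $(-1/2,1/2)$, it gives
$\langle A'\rangle$. That paper writes $\langle A\rangle$ for $F$ but uses it for
the law of $\sigma\varepsilon$. Nothing is lost through this distinction:
Section~\ref{sec:example} shows that the conclusion of the main theorem is false
whenever $\langle A'\rangle$ fails.

\begin{proposition}\label{prop:q}
Let $q=P(\sigma\varepsilon\ge1/2)=P(\sigma\varepsilon\le-1/2)$. Then $q<1/2$ if
$\langle A'\rangle$ holds, and $q=1/2$ otherwise.
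\end{proposition}

\begin{proof}
We have $2q=1-P(|\sigma\varepsilon|<1/2)$.
\end{proof}

\section{Thresholding and percolation on triangular lattices}\label{sec:perc}

\subsection{Thresholding}

In the \emph{thresholded picture}, the pixel $x$ is black if $Y_x\ge1/2$ and
white otherwise. A background pixel is black exactly when
$\sigma\varepsilon_x\ge1/2$. A pixel of the object can be white only when
$\sigma\varepsilon_x\le-1/2$. Each of these conditions holds with probability
$q$, independently from pixel to pixel.

\subsection{Percolation}

The triangular lattice $\T^2$ has site set $\Z^2$, and the set of neighbours of
$x$ is
\[
  \Gamma_x=x+\{\pm(1,0),\ \pm(0,1),\ \pm(1,1)\}.
\]
A path is black if all its sites are black; a single site counts as a path. The
\emph{black clusters of} $V\subseteq\Z^2$ are the connected components of the
set of black sites in $V$. White paths and clusters are defined likewise. A
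\emph{left--right crossing} of a square is a path in the square from its left
column to its right column, and a \emph{top--bottom crossing} joins its top and
bottom rows. A crossing of an $n\times n$ square has at least $n$ sites.

Under $P_p$, with expectation $\E_p$, sites are black independently with
probability $p$. Under $H_0$, the thresholded picture has law $P_q$ restricted
to $S_N$.

\section{Object detection}\label{sec:detect}

Fix false detection levels $\alpha(N)\in(0,1)$ and integers
$1\le\varphi(N)\le N$. The bulk condition of \citet{LWD} is as follows.

\medskip\noindent
$\langle\mathbf{B}\rangle$\quad The object, if present, contains a
$\varphi(N)\times\varphi(N)$ square, and
\[
  \frac{\log(1/\alpha(N))}{\varphi(N)}\to0,\qquad
  \frac{\varphi(N)}{\log N}\to\infty\qquad(N\to\infty).
\]

\noindent\textbf{Algorithm 1.} Form the thresholded picture and explore its
black clusters by depth-first search. Report an object as soon as a cluster with
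at least $\varphi(N)$ pixels is found. If the search ends without one, report
that there is no object.

\begin{theorem}[\citealp{LWD}, Theorem 1]\label{thm:main}
Let the noise be symmetric, and assume $\langle A'\rangle$ and
$\langle B\rangle$. There are $C_1,C_2>0$, depending only on $q$, and an integer
$N_0$ such that the following hold.
\begin{enumerate}
\item Algorithm 1 takes $O(N^2)$ steps.
\item For every $N$, an object that is present is detected with probability at
least $1-e^{-C_1\varphi(N)}$.
\item For every $N>N_0$, the probability of reporting an object under $H_0$ is
at most $\min\{\alpha(N),\,e^{-C_2\varphi(N)}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The integer $N_0$ is determined by $q$ and the sequences $\alpha$, $\varphi$
through \eqref{eq:N0} below. With $F$, $\alpha$ and $\varphi$ fixed, all three
constants are therefore functions of $\sigma$, as in the original statement.
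\end{remark}

\section{Example}\label{sec:example}

Suppose that $\langle A'\rangle$ fails, so that $q=1/2$, and that $H_0$ holds.
Reflecting the screen in its diagonal and exchanging the colours shows that a
black left--right crossing and a white top--bottom crossing are equally likely.
One of them exists, by Lemma~\ref{lem:hex} below. Since $\varphi(N)\le N$, the
probability of false detection is at least $1/2$ for every $N$. Hence
$\langle A'\rangle$ is necessary for Theorem~\ref{thm:main}. This situation
occurs, for instance, if $\sigma=2$ and $\varepsilon$ has a density that is
positive exactly on $\{|t|>1/4\}$, although $F$ itself then satisfies
$\langle A\rangle$.

Nor can the constants be uniform in $F$. Take $\sigma=1$, and let $\varepsilon$
be standard normal with probability $\delta$ and a fair random sign otherwise.
Then $\langle A\rangle$ holds, and $q\to1/2$ as $\delta\to0$. For fixed $N$ the
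probability of false detection is a polynomial in $q$, so its limit is at least
$1/2$.

\section{Proofs}\label{sec:proofs}

We begin with two classical facts, the inequality of \citet{Harris} and the Hex
theorem \citep[see][]{Gale}. Their usual proofs are included for completeness.

\begin{lemma}\label{lem:harris}
If $f$ and $g$ are decreasing functions of the set of black sites in a finite
set, then $\E_p(fg)\ge\E_pf\cdot\E_pg$.
\end{lemma}

\begin{proof}
Use induction on the number of sites, the case of no sites being trivial. Let
$f_0\ge f_1$ and $g_0\ge g_1$ be the conditional means given that a chosen site
is white or black, respectively. By the induction hypothesis,
\[
  \E_p(fg)\ge(1-p)f_0g_0+pf_1g_1
  =\E_pf\cdot\E_pg+p(1-p)(f_0-f_1)(g_0-g_1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hex}
A square whose sites are black or white has a black left--right crossing or a
white top--bottom crossing, but not both.
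\end{lemma}

\begin{proof}
Two such crossings would meet as curves. Since edges of $\T^2$ meet only at
sites, they would share a site, which is impossible.

For existence, add a black column on the left and on the right, and then a white
row on top and at the bottom. Call an edge \emph{mixed} if its ends differ in
colour. The boundary of the enlarged square has four mixed edges, one for each
pair of an added column and an added row. Each triangle has zero or two mixed
edges. So if we enter through one of the four and pass from triangle to triangle
across mixed edges, we leave through another. The black ends of the edges
crossed form a connected set, and so do the white ends. Thus the added columns
are joined in black or the added rows are joined in white, and a shortest such
connection contains the required crossing.
\end{proof}

The first stage is a count.

\begin{theorem}\label{thm:finite}
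If $p<1/2$, then $P_p$-almost surely every black cluster of $\T^2$ is finite.
\end{theorem}

\begin{proof}
Suppose not. By the zero--one law, an infinite black cluster exists almost
surely. Write $Q_r=\{-r,\dots,r\}^2$, and fix $k$ such that $Q_k$ meets an
infinite black cluster with probability at least $1-8^{-4}$. Let $m>k$. Colour
the sites independently black, white or \emph{grey}, with probabilities $p$, $p$
and $1-2p$.

\smallskip
\emph{Four arms are likely.} An \emph{arm} is a path in $Q_{3m}\setminus Q_k$
from a neighbour of $Q_k$ to a side of $Q_{3m}$. An infinite black cluster
meeting $Q_k$ contains an arm. The lattice symmetries $(i,j)\mapsto(j,i)$ and
$(i,j)\mapsto(-i,-j)$ show that the probability $\beta$ that no black arm ends on
a given side is the same for all four sides. By Lemma~\ref{lem:harris},
\[
  \beta^4\le P(\text{there is no black arm})\le8^{-4},
\]
so $\beta\le1/8$. The same holds for white arms. Hence, with probability at
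least $1/2$, there are black arms to the left and right sides and white arms to
the top and bottom sides. Independently of this, $Q_k$ is entirely grey with
probability $(1-2p)^{|Q_k|}$.

Consider the disjoint blocks $z+Q_k$, $z\in Q_m\cap(2k+1)\Z^2$, and call a block
\emph{good} if both of these events, translated by $z$, occur. There are at
least $m^2/|Q_k|$ blocks. So the expected number of good blocks is at least
$cm^2$, where $c=(1-2p)^{|Q_k|}/(2|Q_k|)>0$ does not depend on $m$.

\smallskip
\emph{There are at most $16m$ good blocks.} Every block satisfies
\[
  z+Q_k\subseteq Q_{2m-1},\qquad Q_{2m}\subseteq z+Q_{3m}.
\]
Let $K$ be the number of black clusters of $Q_{2m}$ that meet its boundary
$Q_{2m}\setminus Q_{2m-1}$. The boundary has $16m$ sites, so $K\le16m$. Now paint
the good blocks black, one at a time. It suffices to show that each step lowers
$K$.

Just before a good block $z+Q_k$ is painted, it is still grey, and its arms have
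their original colours, because only grey sites are ever painted. The block and
its two white arms contain a top--bottom crossing of $z+Q_{3m}$ with no black
site. By Lemma~\ref{lem:hex}, with grey counted as white, no black path in
$z+Q_{3m}$ joins its two black arms. These arms therefore start in different
black clusters of $Q_{2m}$. Both clusters meet the boundary of $Q_{2m}$, as one
sees by following each arm until it first reaches that boundary. Painting the
block merges the two clusters and changes no boundary site, so $K$ decreases.

\smallskip
Thus $cm^2\le16m$ for all $m>k$, a contradiction.
\end{proof}

The second stage is an induction.

\begin{theorem}\label{thm:tail}
For every $q\in[0,1/2)$ there is $\lambda=\lambda(q)>0$ such that, for all finite
$V\subset\Z^2$ and all $n\ge1$,
\[
  P_q(V\text{ has a black cluster of at least $n$ sites})
  \le2|V|\,e^{-\lambda n}.
\]
\end{theorem}

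\begin{proof}
For $A,V\subseteq\Z^2$, let $X(A,V)$ be the total number of sites in the black
clusters of $V$ that meet $A$. Fix $p\in(q,1/2)$. By Theorem~\ref{thm:finite},
$X(\Gamma_0,\Z^2)$ is finite $P_p$-almost surely. By bounded convergence we can
choose $s=e^{-\lambda}<1$ so close to $1$ that
\begin{equation}\label{eq:s}
  \E_p\,s^{1+X(\Gamma_0,\Z^2)}\ge q/p .
\end{equation}
We claim that, for all finite $V$ and all $A$,
\begin{equation}\label{eq:product}
  \E_p\,s^{X(A,V)}\cdot\E_q\,s^{-X(A,V)}\le1 .
\end{equation}

Use induction on $|V|$. If $A\cap V=\emptyset$, both factors equal $1$. Otherwise
pick $x\in A\cap V$ and put $W=V\setminus\{x\}$. According as $x$ is white or
black, $X(A,V)$ equals
\[
  X_0=X(A,W)\qquad\text{or}\qquad X_1=1+X(A\cup\Gamma_x,W).
\]
Neither variable depends on the colour of $x$. Put $a_i=\E_p\,s^{X_i}>0$. The
induction hypothesis gives $\E_q\,s^{-X_i}\le1/a_i$ for $i=0,1$; for $i=1$ the
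extra factors $s$ and $s^{-1}$ cancel. Since
$X_0\le X_1\le X_0+1+X(\Gamma_x,W)$, Lemma~\ref{lem:harris} gives
\[
  a_0\ \ge\ a_1\ \ge\ a_0\,\E_p\,s^{1+X(\Gamma_x,W)}\ \ge\ a_0\,q/p ,
\]
where the last step uses $X(\Gamma_x,W)\le X(\Gamma_x,\Z^2)$, translation
invariance and \eqref{eq:s}. Thus $d=a_0-a_1\ge0$ and $q/a_1\le p/a_0$. The left
side of \eqref{eq:product} is therefore at most
\[
  \bigl((1-p)a_0+pa_1\bigr)\Bigl(\frac{1-q}{a_0}+\frac{q}{a_1}\Bigr)
  =\Bigl(1-\frac{pd}{a_0}\Bigr)\Bigl(1+\frac{qd}{a_1}\Bigr)
  \le1-\Bigl(\frac{pd}{a_0}\Bigr)^2\le1 .
\]
This proves the claim.

Now take $A=\{x\}$ with $x\in V$. Then $X(A,V)=0$ when $x$ is white, so the
first factor in \eqref{eq:product} is at least $1-p>1/2$ and the second is at
most $2$. Markov's inequality gives $P_q(X(\{x\},V)\ge n)\le2s^n$. Summing over
$x\in V$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
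By Proposition~\ref{prop:q}, $q<1/2$. Let $\lambda=\lambda(q)$ be as in
Theorem~\ref{thm:tail}.

\smallskip
I. \emph{Complexity.} Thresholding takes $N^2$ comparisons. Depth-first search
is linear in the number of vertices and edges \citep{Tarjan}, and the screen has
$N^2$ vertices and fewer than $3N^2$ edges.

\smallskip
II. \emph{False detection.} By Theorem~\ref{thm:tail} with $V=S_N$, the
probability of false detection is at most $2N^2e^{-\lambda\varphi(N)}$. Put
$C_2=\lambda/2$. By $\langle B\rangle$ there is $N_0$ such that
\begin{equation}\label{eq:N0}
  C_2\,\varphi(N)\ge\max\{\log(2N^2),\ \log(1/\alpha(N))\}
  \qquad\text{for all }N>N_0 .
\end{equation}
For these $N$ we have
$2N^2e^{-\lambda\varphi(N)}\le e^{-C_2\varphi(N)}\le\alpha(N)$.

\smallskip
III. \emph{True detection.} Let $n=\varphi(N)$, and let $V$ be an $n\times n$
square inside the object. If the object is missed, then $V$ has no black
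crossing, so by Lemma~\ref{lem:hex} it has a white cluster of at least $n$ sites.
This cluster lies in $\{x\in V:\sigma\varepsilon_x\le-1/2\}$, a set distributed
as the black sites of $V$ under $P_q$. By Theorem~\ref{thm:tail}, a miss has
probability at most $2n^2e^{-\lambda n}$. To cover small $n$, note that the first
row of $V$ is entirely black with probability at least $2^{-n}$, and then the
object is detected. So a miss has probability at most
\[
  r_n=\min\{2n^2e^{-\lambda n},\ 1-2^{-n}\}.
\]
The numbers $-n^{-1}\log r_n$, $n\ge1$, are positive and converge to $\lambda$.
Their infimum $C_1$ is therefore positive and depends only on $q$, and
$r_n\le e^{-C_1n}$ for every $n$.
\end{proof}

\end{document}
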